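\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,bm,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite,enumitem}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\ent}{\mathsf{h}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\bA}{\bm A}
\newcommand{\bB}{\bm B}
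\newcommand{\bE}{\bm E}
\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}
\newcommand{\bJ}{\bm J}
\newcommand{\bL}{\bm L}
\newcommand{\bS}{\bm S}
\newcommand{\bV}{\bm V}
\newcommand{\bW}{\bm W}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bZ}{\bm Z}
\newcommand{\bSigma}{\bm\Sigma}
\newcommand{\bOmega}{\bm\Omega}
\newcommand{\bXi}{\bm\Xi}
\newcommand{\bDelta}{\bm\Delta}
\newcommand{\bPhi}{\bm\Phi}
\newcommand{\bpsi}{\bm\psi}
\newcommand{\bdelta}{\bm\delta}
\newcommand{\ba}{\bm a}
\newcommand{\bb}{\bm b}
\newcommand{\bc}{\bm c}
\newcommand{\be}{\bm e}
\newcommand{\bg}{\bm g}
\newcommand{\bh}{\bm h}
\newcommand{\br}{\bm r}
\newcommand{\bs}{\bm s}
\newcommand{\bu}{\bm u}
\newcommand{\bv}{\bm v}
\newcommand{\bw}{\bm w}
\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bz}{\bm z}
\newcommand{\bzero}{\bm 0}
\newcommand{\norm}[1]{\lVert #1\rVert}
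\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sharp Record Length for Cram\'er--Rao Efficiency in Diffusion-Score Topology Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score of a non-Gaussian forcing law can make the edge weights of a diffusion network much easier to estimate than least squares suggests. This gain is known for a fixed network and an infinitely long record. We determine how long the record has to be. We consider $n$ transitions of a leaky diffusion on $N$ nodes, with a known support whose maximum and average degrees are of order $d$, and $n\gg(d+\log N)^2$. The residual is sub-Gaussian, contains a unit Gaussian component, and may otherwise have any known joint law. First, we show that drawing the diffusion noise level at random makes the residual score respond linearly to topology errors, with constants free of the dimension. One trust-region score step then attains the Cram\'er--Rao bound of the residual smoothed with any variance much larger than $d/n$. Second, no estimator improves on the Cram\'er--Rao bound of the residual smoothed with any variance much smaller than $d/n$. Third, these two bounds give a sharp threshold. If $n\gg d\sqrt N$, the unsmoothed bound is attained for every residual law in the class. If $n\ll d\sqrt N$, there are bounded-plus-Gaussian laws for which it promises an arbitrarily large constant-factor gain over generalized least squares, while the attainable gain tends to zero. If the residual splits into independent groups of $k$ nodes, the threshold is $d\sqrt k$.
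\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{M}{any} networks are observed for a time that is short compared with their size, and their edge weights must be inferred from that one record~\cite{mateos}. Any information beyond second moments is then valuable. Peng, Tang, Yang, and Shen~\cite{peng} showed how to obtain such information from a diffusion model of the transition residual: edge projections of the residual score are likelihood gradients for the weights. With known support, known residual law, and observed states, their estimator at noise level $\kappa$ has an asymptotic covariance that decreases to the Cram\'er--Rao bound as $\kappa\downarrow0$, and this bound can lie far below the covariance of generalized least squares (GLS)~\cite[Thm.~4]{peng}. The result fixes the number of nodes $N$ and lets the record length $n$ diverge. The purpose of a diffusion model, however, is to represent a complicated \emph{joint} law on $\R^N$. We therefore ask: \emph{how many transitions are needed before the Fisher information of such a law can be used?}

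Three lines of research bear on this question. First, \emph{finite-sample system identification} provides error bounds for least squares~\cite{simchowitz,zhou} and van Trees lower bounds~\cite{djehiche}. Likelihood and score-matching methods that use a non-Gaussian noise shape appear in~\cite{hu}, and~\cite{shekhtman} obtains nearly instance-optimal rates from many trajectories under product noise. Second, \emph{smoothed Fisher information} is known to describe finite samples in other models. Gupta \emph{et al.}~\cite{glpv,glp} introduced it for location estimation. The closest result to ours is~\cite{glp}, where one Newton step attains the smoothed bound in $\R^N$. It needs a pilot estimate within half the smoothing radius, and hence $n\gtrsim N$ samples for well-conditioned laws. In regression with i.i.d.\ scalar errors, the estimation error acts as additional Gaussian noise~\cite{elkaroui,donoho}, an effect that disappears once the number of observations per parameter diverges. Third, the \emph{regularity theory of diffusion models} shows that scores behave better on average over noise levels than at a prescribed level~\cite{benton,gao}. Gao and Jiao~\cite{gao} found the worst-case mean squared Frobenius norm of the posterior covariance to be of order $N^{3/2}$ at one level and of order $N$ on average. Codebook distributions with abrupt transitions in the noise level are used in~\cite{xun,gao}, and the same $\sqrt N$ scale governs the outputs of good channel codes~\cite{pv}.

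These results do not determine the record length. On a graph of degree $d$, the error of a least-squares estimate displaces each residual by a vector of squared length about $Nd/n$. An argument that needs this displacement to be bounded, as in~\cite{glp}, would require $n\gtrsim Nd$. The analogy with scalar errors suggests instead that $n\gg d$ is enough. We show that the answer is $d\sqrt N$.

\subsection{Contributions and Organization}

We work in the oracle setting of~\cite[Thm.~4]{peng} with a state-independent residual, and allow the graph and the residual law to change with $n$.

\begin{itemize}[leftmargin=1.2em]
\item \textbf{Dimension-free linearization and a one-step estimator.}
At a random noise level, the score gradient is nearly linear in the topology error as soon as the displacement \emph{per node} is small (Theorem~\ref{thm:linear}). At most $n$ score evaluations and two convex programs then attain the smoothed Cram\'er--Rao bound, with leading constant one, at any level $\kappa^2\gg d/n$ (Theorem~\ref{thm:upper}).

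\item \textbf{A converse for each residual law.}
Every estimator obeys the smoothed bound at any level $\kappa^2\ll d/n$, although the data themselves are not smoothed (Theorem~\ref{thm:lower}).

\item \textbf{The sharp record length.}
The unsmoothed bound is attained for all admissible laws if $n\gg d\sqrt N$. If $n\ll d\sqrt N$, the whole gain over GLS can be unattainable (Theorem~\ref{thm:threshold}). There is no logarithmic gap between the two conditions.
\end{itemize}

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:linear} and~\ref{sec:algo} treat the linearization and the estimator, and Section~\ref{sec:limits} gives the converse and the threshold. Limitations and conclusions follow, and the proofs are in the appendices.

\emph{Notation.} For matrices, $\norm{\cdot}$, $\norm{\cdot}_F$, and $\norm{\cdot}_p$ are the operator, Frobenius, and Schatten-$p$ norms; thus $\norm{\bX}_4^4=\tr((\bX\bX^\top)^2)$ and $\norm{\bX}_F\le N^{1/4}\norm{\bX}_4$. Moment norms are written $\norm{\cdot}_{L^q}$, and $\ent$ is differential entropy. A vector $\by$ is \emph{$\sigma$-sub-Gaussian} if $\E e^{\ip{\bv}{\by}}\le e^{\sigma^2\norm{\bv}^2/2}$ for all $\bv$; such a vector is centered. The letter $\bz$ denotes a fresh standard Gaussian vector, and $a\ll b$ means $a/b\to0$. The positive constants $C$ and $\epsilon_0$ depend only on $K$ and $\bar a$ below, and $C$ may change between occurrences.

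\section{Model and Problem Statement}
\label{sec:model}

\subsection{Graph, Dynamics, and Residual Law}

Let $\calS$ be a known set of $m$ edges on $N\ge2$ nodes, with maximum degree $d\ge1$. Let $\calV_i$ consist of node $i$ and its neighbors, and let $\calM$ be the map that sets to zero all matrix entries $(i,j)$ with $j\notin\calV_i$. The incidence vector $\bb_e$ has entries $+1$ and $-1$ at the endpoints of $e$. Following~\cite{peng}, with the diffusion step absorbed into the weights, we put $\bL(\bw)=\sum_{e\in\calS}w_e\bb_e\bb_e^\top$ and
\begin{equation}
\bx_{t+1}=\bA(\bw)\bx_t+\br_{t+1},\qquad \bA(\bw)=\beta\bI-\bL(\bw).
\label{eq:model}
\end{equation}
Here $0<\beta\le\bar a<1$ are known, and $\bw$ belongs to the compact convex set $\calW=\{\bw\in\R^m_+:\norm{\bA(\bw)}\le\bar a\}$. We observe a stationary record $\bx_0,\ldots,\bx_n$. The excitation matrix is defined by $\bXi(\bx)\bh=\bL(\bh)\bx$. If $\bL^*$ is the adjoint of $\bh\mapsto\bL(\bh)$, then $\bXi(\bx)^\top\bs=\bL^*(\bs\bx^\top)$.

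\begin{assumption}
\label{ass:model}
The residuals are i.i.d.\ copies of $\br=\bc+\bg$, where $\bg\sim\calN(\bzero,\bI)$ is independent of $\bc$. The law of $\br$ is known and $K$-sub-Gaussian, and $m\ge Nd/K$.
\end{assumption}

The unit variance of $\bg$ fixes the scale of the states. No independence across nodes, log-concavity, or concentration of $\norm{\br}$ is assumed. We write $\bSigma_r$ for the covariance of $\br$ and
\begin{equation}
\bSigma(\bw)=\sum_{j\ge0}\bA(\bw)^j\bSigma_r\bA(\bw)^j
\label{eq:Sigma}
\end{equation}
for that of $\bx_t$.

\subsection{Smoothed Information and Local Risk}

We index noise levels by the variance $\nu=\kappa^2\in[0,1]$. Let $\bu_\nu=\br+\sqrt\nu\bz$ have density $p_\nu$, score $\bs_\nu=\nabla\log p_\nu$, and Fisher information $\bJ_\nu=\E[\bs_\nu(\bu_\nu)\bs_\nu(\bu_\nu)^\top]$. For symmetric $\bJ$ and $\bS$, define the symmetric $m\times m$ matrix $\bOmega[\bJ,\bS]$ by
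\[
\bh^\top\bOmega[\bJ,\bS]\bh=\tr\big(\bL(\bh)\bJ\bL(\bh)\bS\big).
\]
The asymptotic covariances of~\cite{peng} are
\begin{align*}
\bV_\nu(\bw)&=\bOmega[\bJ_\nu,\bSigma(\bw)]^{-1},\\
\bV_{\rm GLS}(\bw)&=\bOmega[\bSigma_r^{-1},\bSigma(\bw)]^{-1},
\end{align*}
and $\bV_0$ is the Cram\'er--Rao bound. An omitted argument means a reference point $\bw^\star$. On the box $\calU=\bw^\star+[-\ell,\ell]^m$, the normalized local minimax risk is
\begin{equation}
\calR_n=n\inf_{\widehat\bw}\sup_{\bw\in\calU}\E_{\bw}\norm{\widehat\bw-\bw}^2 .
\label{eq:risk}
\end{equation}
Asymptotic statements refer to sequences of problems of the following kind.

\begin{assumption}
\label{ass:regime}
The constants $K$ and $\bar a$ are fixed, $\calU\subseteq\calW$, $n\gg(d+\log N)^2$, and $n^{-1/2}\ll\ell\ll d^{-1}$.
\end{assumption}

Stability forces the average weight to be $O(1/d)$. The condition $n\gg d^2$ thus says that the standard error is small compared with the weights, so that the constraint $\bw\ge\bzero$ does not invalidate the Cram\'er--Rao benchmark. If all weights are of order $1/d$ and $\lambda_{\max}(\bL(\bw^\star))$ stays away from $\beta+\bar a$, one may take $\ell=(d\sqrt n)^{-1/2}$.

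\subsection{Challenges and Main Insight}

\emph{(D1) Long displacements.} At a pilot estimate $\widetilde\bw$, the score is evaluated at the residual plus $\bdelta=\bL(\widetilde\bw-\bw)\bx_t$. Near the threshold, $\norm{\bdelta}$ is of order $N^{1/4}$, far outside the range of a Taylor expansion.

\emph{(D2) Non-Gaussian excitation.} The state inherits the joint law of the residual. Gaussian integration by parts and Poincar\'e inequalities are therefore unavailable for $\bx_t$.

\emph{(D3) Shared regressors and responses.} Each state is both a response and a regressor. Adding noise to the record does not produce a trajectory with a smoothed residual, so a converse cannot be obtained by degrading the data.

The main observation is that noise of variance $\nu$ changes the entropy of one residual by at most $N\nu/2$, whatever it does to the Fisher information. Over the record, this amounts to $O(n\nu/d)$ nats per edge, which singles out the level $\nu\asymp d/n$. All three difficulties are handled through relative entropy.

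\section{Score Linearization at a Random Noise Level}
\label{sec:linear}

Fix $\eta\in(0,1]$, let $\nu$ be uniform on $[\eta/2,\eta]$, and set
\[
\bar\bJ=\E\bJ_\nu,\qquad \bPhi(\bdelta)=-\E\,\bs_\nu(\bu_\nu+\bdelta),
\]
where $\bdelta$ is held fixed. If the Laplacian is wrong by $\bDelta$, the mean topology gradient of~\cite{peng}, averaged over $\nu$, equals $\bL^*(\E[\bPhi(\bDelta\bx)\bx^\top])$.

\begin{theorem}[Dimension-free linearization]
\label{thm:linear}
Let Assumption~\ref{ass:model} hold.

\emph{(a) Stability.} For every $\bdelta\in\R^N$, $\norm{\bPhi(\bdelta)}\le\norm{\bdelta}$ and
\begin{equation}
\E\norm{\bs_\nu(\bu_\nu+\bdelta)-\bs_\nu(\bu_\nu)}^2\le2\norm{\bdelta}^2/\eta .
\label{eq:stable}
\end{equation}

\emph{(b) Linear response.} Let $\bx\in\R^N$ be $\sigma$-sub-Gaussian, and let $\bdelta$ be a function of $\bx$ with $\E\norm{\bdelta}^2\le N\tau$, where $0<\tau\le\eta$. Then $\bB=\E[(\bPhi(\bdelta)-\bar\bJ\bdelta)\bx^\top]$ satisfies
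\begin{equation}
\norm{\bB}_1\le5\sigma N\sqrt\tau\,(\tau/\eta)^{1/4},\qquad
\norm{\bB}_F\le2\sigma\sqrt{N\tau}.
\label{eq:response}
\end{equation}
[Proved in Appendix~\ref{app:linear}.]
\end{theorem}

\begin{remark}
Inequality~\eqref{eq:stable} is an application of the relative de Bruijn identity~\cite{verdu}. The new part is (b), which improves on the trivial order $\sigma N\sqrt\tau$ whenever $\tau\ll\eta$. Its proof writes the nonlinear part of $\bPhi$ as the conditional mean of a small function of a noisy copy of $\bdelta$. That copy carries $o(N)$ nats about $\bx$, so the two can hardly be correlated; this last step uses the information bound of~\cite{russo}. The estimate still allows a large bias in a few directions. The trust region of the next section suppresses it.
\end{remark}

\section{One-Step Topology Identification}
\label{sec:algo}

Algorithm~\ref{alg:main} is a one-step estimator in the sense of Le Cam~\cite{vdv}, applied to a smoothed score as in~\cite{glp}. Its gradient is that of~\cite{peng}, except that every transition receives its own random noise level. The residual law enters only through score evaluations and the two matrices $\bar\bJ$ and $\bSigma_r$. Both minimizations are convex.

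\begin{algorithm}[t]
\caption{Random-level score step}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bx_0,\ldots,\bx_n$; level $\eta$; fraction $\lambda$.
\STATE $n_0\leftarrow\lceil\lambda n\rceil$, $n_1\leftarrow n-2n_0$, $\tau\leftarrow d/(\lambda^3n)$, $\varrho\leftarrow N^{1/4}\sqrt\tau$.
\STATE Form row $i$ of $\widetilde\bA$ by least-squares regression of $x_{t+1,i}$ on $\bx_{t,\calV_i}$ over $t<n_0$. Set the row to zero if $n_0^{-1}\sum_{t<n_0}\bx_{t,\calV_i}\bx_{t,\calV_i}^\top\not\succeq\bI/2$.
\STATE $\widetilde\bw\leftarrow\arg\min_{\bw'\in\calW}\norm{\bA(\bw')-\widetilde\bA}_4$; $\widetilde\bOmega\leftarrow\bOmega[\bar\bJ,\bSigma(\widetilde\bw)]$.
\FOR{$t=2n_0,\ldots,n-1$}
\STATE Draw $\nu_t$ uniformly from $[\eta/2,\eta]$ and $\bz_t\sim\calN(\bzero,\bI)$.
\STATE $\widehat\bs_t\leftarrow\bs_{\nu_t}(\bx_{t+1}-\bA(\widetilde\bw)\bx_t+\sqrt{\nu_t}\bz_t)$.
\ENDFOR
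\STATE $\widehat\bg\leftarrow-n_1^{-1}\sum_t\bXi(\bx_t)^\top\widehat\bs_t$.
\STATE $\widehat\bh\leftarrow\arg\min\{\widehat\bg^\top\bh+\frac12\bh^\top\widetilde\bOmega\bh:\norm{\bL(\bh)}_4\le2\varrho\}$.
\STATE \textbf{Output:} $\widehat\bw=\widetilde\bw+\widehat\bh$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Achievability]
\label{thm:upper}
Let Assumption~\ref{ass:model} hold, let $\eta\in(0,1]$, and suppose that
\[
\epsilon:=\max\Big\{\frac d{n\eta},\frac{(d+\log N)^2}n\Big\}\le\epsilon_0 .
\]
With $\lambda=\epsilon^{1/35}$, Algorithm~\ref{alg:main} satisfies, for every $\bw\in\calW$,
\begin{equation}
n\,\E_{\bw}\norm{\widehat\bw-\bw}^2\le(1+C\epsilon^{1/70})\tr\bV_\eta(\bw).
\label{eq:upper}
\end{equation}
[Proved in Appendix~\ref{app:upper}.]
\end{theorem}

\begin{remark}
At a fixed level $\eta$ and bounded degree, $n\gg\log^2N$ transitions suffice for every admissible joint law. The displacements $\bdelta$ may then have squared length $N$ divided by a power of $\log N$. The step in Line~10 can therefore succeed far outside the range in which the score is pointwise close to linear.
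\end{remark}

\section{Finite-Record Limits of Efficiency}
\label{sec:limits}

\subsection{A Smoothed Cram\'er--Rao Converse}

The next bound applies to all estimators, including those that use the exact residual density and inject no noise. At $\eta=0$ it is a bound of van Trees type~\cite{gill}. Since $\bV_\eta\succeq\bV_0$, it becomes stronger for $\eta>0$.

\begin{theorem}[Converse]
\label{thm:lower}
Let Assumption~\ref{ass:model} hold, let $\calU\subseteq\calW$ and $\eta\in[0,1]$, and suppose that
\[
\epsilon:=\max\Big\{\frac{n\eta}d,\frac1{\ell\sqrt n},\ell d,\frac{(d+\log N)^2}n\Big\}\le\epsilon_0 .
\]
Then $\calR_n\ge(1-C\sqrt\epsilon)\tr\bV_\eta$.
[Proved in Appendix~\ref{app:lower}.]
\end{theorem}

\begin{corollary}
\label{cor:sandwich}
Under Assumptions~\ref{ass:model} and~\ref{ass:regime}, if $0\le\eta_-\ll d/n\ll\eta_+\le1$, then
\begin{equation}
(1-o(1))\tr\bV_{\eta_-}\le\calR_n\le(1+o(1))\tr\bV_{\eta_+},
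\label{eq:sandwich}
\end{equation}
and Algorithm~\ref{alg:main} with $\eta=\eta_+$ attains the upper bound.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower} with the bound $\bV_\eta(\bw)\preceq(1+C\ell d)\bV_\eta$ on $\calU$, which follows from Lemma~\ref{lem:info}(iii).
\end{proof}

\begin{remark}
In~\cite{peng}, smoothing is a device for convexification, and $\bV_\nu-\bV_0$ is its statistical cost. Corollary~\ref{cor:sandwich} shows that a finite record imposes part of this cost on every method. Structure that is erased by noise of variance $o(d/n)$ cannot be exploited, even with an exact score. The converse also holds for masked or noisy observations of the states, since these can be simulated from the full record.
\end{remark}

\subsection{The Sharp Record Length}

We say that $\br$ has \emph{group size} $k$ if the nodes can be partitioned into sets of at most $k$ elements whose residual subvectors are independent. The partition need not be related to the graph. Every law has group size $N$.

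\begin{theorem}[Sharp threshold]
\label{thm:threshold}
Let Assumption~\ref{ass:regime} hold, let $m\ge Nd/K$, and let $1\le k\le N$.

\emph{(a) Long records.} Suppose $n\gg d\sqrt k$. For all residual laws of group size $k$ that satisfy Assumption~\ref{ass:model},
\[
\calR_n=(1+o(1))\tr\bV_0 ,
\]
and Algorithm~\ref{alg:main} with $\eta=(d/(n\sqrt k))^{1/2}$ attains this risk.

\emph{(b) Short records.} Suppose $n\ll d\sqrt k$ and $k$ divides $N$. Fix $P>0$, and let $K$ be at least a constant $K(P)$. There are residual laws of group size $k$ that satisfy Assumption~\ref{ass:model}, with $\bc$ finitely supported, for which
\begin{equation}
\calR_n=(1+o(1))\tr\bV_{\rm GLS}=(1+P+o(1))\tr\bV_0 .
\label{eq:nogain}
\end{equation}
[Proved in Appendix~\ref{app:threshold}.]
\end{theorem}

\begin{remark}
Take $k=N$ and a regular graph of fixed degree. For $\log^2N\ll n\ll\sqrt N$, there are a diverging number of scalar observations per edge, and every law with independent nodes delivers its full Fisher gain. For the laws in (b), the Cram\'er--Rao bound predicts a gain by the factor $1+P$, yet GLS is asymptotically minimax. Unlike the sawtooth examples of~\cite{glpv,glp}, these laws have no fine spatial features, because they are convolved with a unit Gaussian. The obstruction is due to the dimension alone.
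\end{remark}

\begin{remark}
In (b), $\bc$ is a codeword of a code whose rate is just below the capacity of the channel $\bc\mapsto\bc+\bg$. With the exact graph, the codeword can essentially be decoded, which leaves only $\bg$ as noise. A small amount of extra noise makes the residual nearly Gaussian in relative entropy per node. That such transitions can have width $k^{-1/2}$, and no less, is known in closely related forms~\cite{pv,xun,gao}; we include short proofs of the versions we need. Corollary~\ref{cor:sandwich} is what converts this width into a record length.
\end{remark}

\section{Limitations}

The results have four main restrictions. First, the support and the residual law are known, and the upper bound needs observed states. Learned scores and the filtering loop of~\cite{peng} are not analyzed. Second, the residual is state independent, sub-Gaussian, and has a Gaussian component, whereas~\cite{peng} permits state dependence and~\cite{glp} permits heavy tails. Third, the average and maximum degrees are comparable and $n\gg(d+\log N)^2$, so the range in Theorem~\ref{thm:threshold}(b) is nonempty only if $d\ll\sqrt k$. Fourth, we do not determine the risk when $n$ is a constant multiple of $d\sqrt k$. The exponent in~\eqref{eq:upper} has not been optimized and gives no useful numerical guarantee at moderate sizes, and we report no experiments.

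\section{Conclusion}

A record of $n$ transitions on a graph of degree $d$ resolves the residual law down to a diffusion variance of order $d/n$. One score step at a random noise level extracts the Fisher information above this scale, and no estimator extracts what lies below it. As a consequence, $d\sqrt N$ is the order of the record length at which the Cram\'er--Rao bound becomes attainable for all sub-Gaussian joint laws with a Gaussian component. For shorter records, the benefit of a generative residual model should be judged by its Fisher information at the noise level set by the record.

\appendices

\section{Auxiliary Lemmas}
\label{app:aux}

The first two lemmas collect standard facts; see~\cite{blm,vershynin} for background on the first.

\begin{lemma}[Sub-Gaussian vectors]
\label{lem:sg}
Let $\by\in\R^N$ be $\sigma$-sub-Gaussian with law $\sP$, let $\sQ$ be another law, and put $D=\KL(\sQ\|\sP)$. With an absolute constant $C$:
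\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\norm{\E_{\sQ}\by}^2\le2\sigma^2D$.
\item $\E_{\sQ}\sum_i\omega_iy_i^2\le2\sigma^2\sum_i\omega_i+4\sigma^2D\max_i\omega_i$ for $\omega_i\ge0$.
\item $(\E\norm{\bW\by}^8)^{1/8}\le C\sigma\norm{\bW}_F$ for every matrix $\bW$, and $\max_i\norm{\by_{\calV_i}}^2$ has $L^4$ norm at most $C\sigma^2(d+\log N)$.
\item $\norm{\E[\ba\by^\top]}_F^2\le\sigma^2\E\norm{\ba}^2$ for every random vector $\ba$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=1/(4\sigma^2\max_i\omega_i)$. Writing the exponential of a square as a Gaussian average gives
\[
\E e^{\theta\sum_i\omega_iy_i^2}\le\prod_i(1-2\theta\sigma^2\omega_i)^{-1/2}\le e^{2\theta\sigma^2\sum_i\omega_i}.
\]
The inequality $\E_{\sQ}f\le D+\log\E_{\sP}e^f$ gives (ii), and gives (i) when $f$ is linear. In (iii), apply Minkowski's inequality to the sum over the rows of $\bW$. For the maximum, use the display with $\omega$ the indicator of $\calV_i$, and a union bound. For (iv), each row satisfies $\E[a_i\ip{\bv}{\by}]\le\sigma\norm{a_i}_{L^2}$ for unit $\bv$.
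\end{proof}

\begin{lemma}[Smoothed scores]
\label{lem:score}
Under Assumption~\ref{ass:model}:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\bs_\nu(\bu_\nu)$ is $1$-sub-Gaussian, $-\nabla^2\log p_\nu\preceq\bI$, and $\norm{\bs_\nu(\bu)}^2\le\norm{\bu}^2+K^2N$.
\item $\KL(p_\nu(\cdot-\bdelta)\|p_\nu)\le\norm{\bdelta}^2/2$.
\item $\bJ_\nu$ is nonincreasing, $(\bSigma_r+\nu\bI)^{-1}\preceq\bJ_\nu\preceq\bI$, and $\frac{d}{d\nu}\ent(p_\nu)=\frac12\tr\bJ_\nu$.
\item If $q_\nu$ is the convolution of $\calN(\bzero,\nu\bI)$ with a fixed law of finite second moment, then for $0<\nu_0<\nu_1$,
\[
\int_{\nu_0}^{\nu_1}\!\E_{q_\nu}\norm{\nabla\log q_\nu-\bs_\nu}^2d\nu\le2\KL(q_{\nu_0}\|p_{\nu_0}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bu_\nu=\bc+\by$ with $\by\sim\calN(\bzero,(1+\nu)\bI)$. Tweedie's formulas give
\begin{equation}
\bs_\nu(\bu_\nu)=-\E[\by\mid\bu_\nu]/(1+\nu)
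\label{eq:tweedie}
\end{equation}
and the Hessian bound, and Jensen's inequality gives sub-Gaussianity. The function $f=-\log((2\pi(1+\nu))^{N/2}p_\nu)$ is nonnegative with Hessian at most $\bI$. Hence $\norm{\nabla f(\bu)}^2\le2f(\bu)\le\E\norm{\bu-\bc}^2$. Part (ii) is data processing from the Gaussian component. Part (iii) combines the monotonicity of Fisher information under convolution and the matrix Cram\'er--Rao inequality (both recalled in~\cite[App.~A]{peng}) with de Bruijn's identity. Part (iv) follows from the relative form of that identity~\cite{verdu}, by which the integrand equals $-2\frac d{d\nu}\KL(q_\nu\|p_\nu)$.
\end{proof}

The linear growth bound in (i) justifies the differentiations under the integral sign below.

\begin{lemma}[Information matrices]
\label{lem:info}
Let Assumption~\ref{ass:model} hold and put $\bG=\bOmega[\bI,\bI]$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
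\item If $\bJ$ and $\bS$ lie between $\bI/C$ and $C\bI$, then $\bOmega=\bOmega[\bJ,\bS]$ satisfies $\bG/C\preceq\bOmega\preceq C\bG$, $\bOmega^{-1}\preceq C\bI$, and $\tr\bOmega^{-1}\ge m/C$.
\item For symmetric $\bE$ and $\bS\succeq\bzero$, the matrix $\bOmega[\bE,\bS]=\bOmega[\bS,\bE]$ has Schatten-$1$ norm at most $4d\norm{\bS}\norm{\bE}_1$.
\item For $\bw,\bw'\in\calW$, the state is $C$-sub-Gaussian, $\bSigma(\bw)\succeq\bI$, and $\norm{\bSigma(\bw)-\bSigma(\bw')}_p\le C\norm{\bL(\bw-\bw')}_p$ for $1\le p\le\infty$. If also $\bw,\bw'\in\calU$, then $\bSigma(\bw)\preceq(1+C\ell d)\bSigma(\bw')$.
\end{enumerate}
\end{lemma}

\begin{proof}
The map $\bOmega[\cdot,\cdot]$ is bilinear and sends positive semidefinite pairs to positive semidefinite matrices. Moreover, $\bh^\top\bG\bh=\norm{\bL(\bh)}_F^2\ge2\norm{\bh}^2$ and $\tr\bG=4m$. Together with $\tr\bOmega^{-1}\ge m^2/\tr\bOmega$, this proves (i). For (ii), split $\bE$ into its positive and negative parts. The norm is then at most
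\[
\tr\bOmega[|\bE|,\bS]=\sum_e(\bb_e^\top|\bE|\bb_e)(\bb_e^\top\bS\bb_e),
\]
and $\sum_e\bb_e\bb_e^\top\preceq2d\bI$. For (iii), use $\bx_t=\sum_j\bA^j\br_{t-j}$, the series~\eqref{eq:Sigma}, and
\begin{equation}
\norm{\bA(\bw)^j-\bA(\bw')^j}_p\le j\bar a^{j-1}\norm{\bL(\bw-\bw')}_p .
\label{eq:powers}
\end{equation}
On $\calU$ we have $\norm{\bL(\bw-\bw')}\le4\ell d$.
\end{proof}

\begin{lemma}[Sums along the record]
\label{lem:sums}
Let Assumption~\ref{ass:model} hold, let $\bw\in\calW$ and $n\ge d$, and let $(\ba_t,\br_t)$ be i.i.d.\ with $\ba_t\in\R^N$ $K$-sub-Gaussian. Put
\[
\bZ=\frac1n\sum_{t=0}^{n-1}\ba_{t+1}\bx_t^\top,\qquad
\widehat\bSigma=\frac1n\sum_{t=0}^{n-1}\bx_t\bx_t^\top,
\]
$\xi_i=\norm{(\widehat\bSigma-\bSigma(\bw))_{\calV_i\calV_i}}$, and $\zeta_i=\norm{\bZ_{i,\calV_i}}$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\norm{\xi_i}_{L^q}+\norm{\zeta_i}_{L^q}\le C\sqrt{(d+q)/n}$ for $2\le q\le n$.
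\item If $\calT$ is a linear contraction of $(\R^{N\times N},\norm{\cdot}_F)$ with $\calM\calT=\calT$, then $\E\norm{\calT\bZ}_4^4\le CNd^2/n^2$.
\item For $j\ge1$, there is a copy of $\bx_{t+j}$ that is independent of $(\bx_s)_{s\le t}$ and differs from $\bx_{t+j}$ with probability at most $C\sqrt N\bar a^j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Substitute $\bx_t=\sum_j\bA^j\br_{t-j}$. Then $\bZ$ becomes a series over $j$, and $\widehat\bSigma$ a series over $(j,l)$, of time averages. Each summand of one average involves two time indices at a fixed distance $s$. If $s=0$, the summands are i.i.d. If $s\ge1$, they are i.i.d.\ within each parity class of $\lfloor t/s\rfloor$. They carry the summable factors $\bar a^j$ or $\bar a^{j+l}$. By Minkowski's inequality, (i) and (ii) reduce to sums of at most $n$ i.i.d.\ terms built from $K$-sub-Gaussian vectors.

(i) Products of sub-Gaussian variables are subexponential. By Bernstein's inequality, each bilinear form of $\bZ$ or $\widehat\bSigma-\bSigma(\bw)$ in unit vectors has $L^{q'}$ norm at most $C\sqrt{q'/n}$ for $2\le q'\le2n$. Take $q'=q+d$ and maximize over a $1/4$-net of the unit sphere of $\R^{\calV_i}$. The net has at most $9^{d+1}$ points, so this costs a constant factor.

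(ii) The terms are copies of $\bY=\calT(\ba\by^\top)$, with $\ba,\by$ independent and $K$-sub-Gaussian. For any $\bW$, the variable $\ip{\bY}{\bW}=\ba^\top(\calT^*\calM\bW)\by$ is centered and has $L^4$ norm at most $C\norm{\calM\bW}_F$. Choosing for $\bW$ the matrices whose only nonzero column is $\bv$ gives
\[
\bv^\top\E[\bY\bY^\top]\bv\le C\sum_j\norm{\bv_{\calV_j}}^2\le Cd\norm{\bv}^2,
\]
and likewise $\E[\bY^\top\bY]\preceq Cd\bI$. Also, $\norm{\bY}_4^4$ is a sum of at most $N(d+1)^3$ products of four entries, so its mean is at most $CNd^3$. In the expansion of $\E\norm{\sum_t\bY_t}_4^4$, only terms with paired or equal indices survive. The crossing pairing is bounded through $\tr((\bY_1\bY_2^\top)^2)\le\norm{\bY_1\bY_2^\top}_F^2$. The total is at most
\[
n\E\norm{\bY}_4^4+n^2\norm{\E\bY\bY^\top}_F^2+2n^2\norm{\E\bY^\top\bY}_F^2\le Cn^2Nd^2 .
\]

(iii) The state $\bx_{t+j}$ is $\bA^j\bx_t$ plus an independent vector that contains $\bg_{t+j}$. Its conditional law is therefore within total variation $\frac12\E[\norm{\bA^j(\bx_t-\bx')}\mid\bx_t]$ of the stationary law, where $\bx'$ is an independent stationary state. Apply a maximal coupling conditionally on the past.
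\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

\emph{Step 1: stability.} Lemma~\ref{lem:sg}(i) and Lemma~\ref{lem:score}(i)--(ii) give $\norm{\bPhi(\bdelta)}\le\norm{\bdelta}$. For $0\le\alpha\le\eta/2$ and $\bv\in\R^N$, put
\[
\bm D(\bv)=\bs_\nu(\bu_{\nu-\alpha}+\bv)-\bs_{\nu-\alpha}(\bu_{\nu-\alpha}).
\]
Apply Lemma~\ref{lem:score}(iv) on $[\eta/2,\eta]$ to $q_\nu=p_{\nu-\alpha}(\cdot-\bv)$. With $a=1+\eta/2-\alpha\ge1$, data processing bounds the right-hand side by
\[
2\KL\big(\calN(\bv,a\bI)\|\calN(\bzero,(a+\alpha)\bI)\big)\le\norm{\bv}^2+N\alpha^2/2 .
\]
Here we used $\log(1+y)-y/(1+y)\le y^2/2$ for $y\ge0$. Thus
\begin{equation}
\E\norm{\bm D(\bv)}^2\le(2\norm{\bv}^2+N\alpha^2)/\eta .
\label{eq:D}
\end{equation}
The case $\alpha=0$ is~\eqref{eq:stable}. Since $\norm{\bPhi(\bdelta)-\bar\bJ\bdelta}\le2\norm{\bdelta}$, Lemma~\ref{lem:sg}(iv) gives the Frobenius bound in~\eqref{eq:response}.

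\emph{Step 2: separating part of the noise.} Let $\alpha=\frac12\sqrt{\tau\eta}$, so that $\tau\le2\alpha\le\eta$. Define
\[
\bpsi(\bv)=-\E\,\bs_\nu(\bu_{\nu-\alpha}+\bv)-\bar\bJ\bv,\qquad
\by=\bdelta+\sqrt\alpha\bz .
\]
Then $\E[\bpsi(\by)\mid\bx]=\bPhi(\bdelta)-\bar\bJ\bdelta$. Differentiating $\int\bs_\nu(\bu)p_{\nu-\alpha}(\bu-\bv)d\bu$ in $\bv$ yields
\[
\nabla\bpsi(\bv)=\E[\bm D(\bv)\bs_{\nu-\alpha}(\bu_{\nu-\alpha})^\top]+\E[\bJ_{\nu-\alpha}-\bJ_\nu].
\]
The last term is $2/\eta$ times the difference of two integrals of $\bJ$ over intervals of length $\alpha$. Its operator norm is therefore at most $2\alpha/\eta$. By~\eqref{eq:D} and Lemma~\ref{lem:sg}(iv),
\[
\E\norm{\nabla\bpsi(\by)}_F^2\le\frac{4N(\tau+\alpha)+2N\alpha^2}\eta+\frac{8N\alpha^2}{\eta^2}\le\frac{17N\alpha}\eta .
\]
The Gaussian Poincar\'e inequality in $\bz$, applied conditionally on $\bx$, now gives
\begin{equation}
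\E\norm{\bpsi(\by)}^2\le4N\tau+17N\alpha^2/\eta\le9N\tau .
\label{eq:psi}
\end{equation}

\emph{Step 3: the information in $\by$.} The mutual information between $\bx$ and $\by$ is at most
\[
\E\KL\big(\calN(\bdelta,\alpha\bI)\|\calN(\bzero,\alpha\bI)\big)\le N\tau/(2\alpha).
\]
Lemma~\ref{lem:sg}(i), applied to the law of $\bx$ given $\by$, shows that $\E\norm{\E[\bx\mid\by]}^2\le2\sigma^2N\sqrt{\tau/\eta}$. Finally,
\[
\bB=\E[\bpsi(\by)\bx^\top]=\E\big[\bpsi(\by)\E[\bx\mid\by]^\top\big],
\]
so $\norm{\bB}_1\le\E[\norm{\bpsi(\by)}\norm{\E[\bx\mid\by]}]$. The Cauchy--Schwarz inequality and~\eqref{eq:psi} give~\eqref{eq:response}, since $3\sqrt2<5$.\qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

Since $\epsilon=\lambda^{35}$, the parameters satisfy $\tau\le\tau/\eta\le\lambda^{32}$, $n_0\ge\lambda^{-34}(d+\log N)^2$, and $n_1\ge(1-4\lambda)n$. Also,
\begin{equation}
\sqrt N\varrho^2=N\tau,\qquad \lambda^4N\tau\le K\lambda m/n .
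\label{eq:budget}
\end{equation}
By Lemma~\ref{lem:info}(i), $\tr\bV_\eta(\bw)\ge m/C$. Contributions of order $\lambda^4N\tau$ to the mean-square error are therefore admissible. Write $\bSigma=\bSigma(\bw)$, $\widetilde\bSigma=\bSigma(\widetilde\bw)$, and $\bDelta=\bL(\widetilde\bw-\bw)$.

\emph{Step 1: the pilot.} Use Lemma~\ref{lem:sums} on the first $n_0$ transitions with $\ba_t=\br_t$. Let $\calT\bZ$ have $i$th row $\bZ_{i,\calV_i}(\bSigma_{\calV_i\calV_i})^{-1}$, padded with zeros. This is a contraction because $\bSigma\succeq\bI$. Put $\bE=\widetilde\bA-\bA(\bw)-\calT\bZ$, and let $\theta_i$ be the norm of its $i$th row. If the row is retained in Line~3, the resolvent identity gives $\theta_i\le2\xi_i\zeta_i$. Otherwise $\xi_i>1/2$ and $\theta_i\le1+\zeta_i\le4\xi_i^2+2\xi_i\zeta_i$. Lemma~\ref{lem:sums}(i) with $q=8$ thus gives $\norm{\theta_i}_{L^4}\le Cd/n_0$. As row $i$ is supported on $\calV_i$,
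\[
\bE^\top\bE\preceq\diag\Big(\sum_{i\in\calV_j}\theta_i^2\Big)_{j\le N}.
\]
Hence $\E\norm{\bE}_4^4\le CNd^6/n_0^4\le CNd^2/n_0^2$. Lemma~\ref{lem:sums}(ii) gives the same bound for $\calT\bZ$, and Line~4 at most doubles the Schatten-$4$ error. Therefore
\begin{equation}
\E\norm{\bDelta}_4^4\le CNd^2/n_0^2\le C\lambda^4\varrho^4 .
\label{eq:pilot}
\end{equation}

\emph{Step 2: exceptional events.} The trust region ensures
\[
\norm{\widehat\bw-\bw}^2\le\norm{\bL(\widehat\bw-\bw)}_F^2\le\sqrt N(\norm{\bDelta}_4+2\varrho)^2 .
\]
On $\{\norm{\bDelta}_4>\varrho\}$, this is at most $9\sqrt N\norm{\bDelta}_4^4/\varrho^2$, which contributes at most $C\lambda^4N\tau$ by~\eqref{eq:pilot}. On the complement, the loss is at most $9N\tau$, so any further event of probability $C\lambda^4$ may be discarded.

By Lemma~\ref{lem:sums}(iii) and $\sqrt N\bar a^{n_0}\le C\lambda^4$, we may in particular assume that $(\bx_t)_{t\ge2n_0}$ is stationary and independent of the pilot. From now on we condition on a pilot with $\norm{\bDelta}_4\le\varrho$. Then $\norm{\bDelta}_F^2\le N\tau$ and $\norm{\widetilde\bSigma-\bSigma}_4\le C\varrho$.

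\emph{Step 3: decomposition.} Let $\bu_t=\br_{t+1}+\sqrt{\nu_t}\bz_t$ and $\bm D_t=\bs_{\nu_t}(\bu_t+\bDelta\bx_t)-\bs_{\nu_t}(\bu_t)$. With sums over $2n_0\le t<n$ and a stationary state $\bx$, now define
\begin{align*}
\bZ&=-n_1^{-1}\textstyle\sum_t\bs_{\nu_t}(\bu_t)\bx_t^\top,\\
\bB&=\E[(\bPhi(\bDelta\bx)-\bar\bJ\bDelta\bx)\bx^\top],\\
\bE_1&=-n_1^{-1}\textstyle\sum_t(\bm D_t+\bPhi(\bDelta\bx_t))\bx_t^\top,\\
\bE_2&=n_1^{-1}\textstyle\sum_t\bPhi(\bDelta\bx_t)\bx_t^\top-\E[\bPhi(\bDelta\bx)\bx^\top],\\
\bE_3&=\bar\bJ\bDelta(\bSigma-\widetilde\bSigma).
\end{align*}
Put $\be=-\widetilde\bOmega^{-1}\bL^*(\bZ)$ and $\bh^\circ=\bw-\widetilde\bw+\be$. Since $\bL^*(\bar\bJ\bDelta\widetilde\bSigma)=\widetilde\bOmega(\widetilde\bw-\bw)$, we have
\begin{equation}
\widehat\bg=-\widetilde\bOmega\bh^\circ+\bL^*(\bB+\bE_1+\bE_2+\bE_3).
\label{eq:decomp}
\end{equation}

\emph{Step 4: the remainders.} Apply Theorem~\ref{thm:linear}(b) with $C\tau$ in place of $\tau$. By H\"older's inequality for the singular values,
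\begin{equation}
\norm{\bB}_{4/3}\le(\norm{\bB}_1\norm{\bB}_F)^{1/2}\le C\lambda^4N^{3/4}\sqrt\tau .
\label{eq:B43}
\end{equation}
We claim that
\begin{equation}
\E\norm{\calM\bE_j}_F^2\le C\lambda^{16}N\tau,\qquad j=1,2,3 .
\label{eq:Ej}
\end{equation}

The summands of $\bE_1$ are martingale differences, because $\E[\bm D_t\mid(\bx_s)_{s\le t}]=-\bPhi(\bDelta\bx_t)$ and $(\br_{t+1},\nu_t,\bz_t)$ is fresh. With $y_i=\norm{\bx_{t,\calV_i}}^2$, this gives
\[
n_1\E\norm{\calM\bE_1}_F^2\le\E\sum_iy_iD_{t,i}^2 .
\]
Write $y_i\le\lambda^{-16}d+\omega_i$, where $\omega_i=(y_i-\lambda^{-16}d)_+$. By~\eqref{eq:stable}, the first part contributes at most $C\lambda^{-16}dN\tau/\eta\le C\lambda^{16}Nd$. For the second, Lemma~\ref{lem:sg}(ii) and Lemma~\ref{lem:score}(ii) give
\[
\E\Big[\sum_i\omega_iD_{t,i}^2\,\Big|\,\bx_t\Big]\le6\sum_i\omega_i+4\norm{\bDelta\bx_t}^2\max_iy_i .
\]
Here $\E\omega_i\le\lambda^{16}\E y_i^2/d\le C\lambda^{16}d$, and by Lemma~\ref{lem:sg}(iii),
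\begin{equation}
\big\lVert\,\norm{\bDelta\bx_t}^2\max_iy_i\big\rVert_{L^2}\le CN\tau(d+\log N).
\label{eq:heavy}
\end{equation}
Dividing by $n_1$ and using $d/n\le\tau$ proves~\eqref{eq:Ej} for $j=1$.

For $j=2$, let $\bm F_t=\calM(\bPhi(\bDelta\bx_t)\bx_t^\top)$. By Theorem~\ref{thm:linear}(a), $\norm{\bm F_t}_F^2\le\norm{\bDelta\bx_t}^2\max_iy_i$. Replace $\bx_{t+l}$ by the copy from Lemma~\ref{lem:sums}(iii), and apply H\"older's inequality with exponents $(4,4,2)$ and~\eqref{eq:heavy}. The expected inner product of the centered versions of $\bm F_t$ and $\bm F_{t+l}$ is then at most
\[
CN\tau(d+\log N)\min\{1,\sqrt N\bar a^l\}^{1/2}.
\]
Summing over $l$ gives $\E\norm{\calM\bE_2}_F^2\le CN\tau(d+\log N)^2/n\le C\epsilon N\tau$. Finally, $\norm{\bE_3}_F^2\le\norm{\bDelta}_4^2\norm{\bSigma-\widetilde\bSigma}_4^2\le CN\tau^2$.

\emph{Step 5: the leading term.} Let $\bar\bOmega=\bOmega[\bar\bJ,\bSigma]$. The vector $\bL^*(\bZ)$ is an average of martingale differences with covariance $\bar\bOmega$, so
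\begin{align*}
n_1\E\norm{\be}^2&=\tr(\widetilde\bOmega^{-1}\bar\bOmega\widetilde\bOmega^{-1})\\
&=\tr\bar\bOmega^{-1}+\tr\big(\widetilde\bOmega^{-1}(\bar\bOmega-\widetilde\bOmega)(\widetilde\bOmega^{-1}+\bar\bOmega^{-1})\big).
\end{align*}
By Lemma~\ref{lem:info}, the last trace is at most $CdN^{3/4}\norm{\bSigma-\widetilde\bSigma}_4\le Cm\sqrt\tau$. Since $\bar\bJ\succeq\bJ_\eta$,
\begin{equation}
n\E\norm{\be}^2\le(1+C\lambda)\tr\bV_\eta(\bw).
\label{eq:leading}
\end{equation}
The map $\bL\widetilde\bOmega^{-1}\bL^*$ has norm at most $C$ for the Frobenius norm, because $\widetilde\bOmega\succeq\bL^*\bL/C$. Lemma~\ref{lem:sums}(ii) and Markov's inequality give $\Prob(\norm{\bL(\be)}_4>\varrho)\le C\lambda^6$. By Step~2, this event may be discarded.

\emph{Step 6: the trust-region step.} On the event $\norm{\bL(\be)}_4\le\varrho$, the point $\bh^\circ$ is feasible in Line~10. Let $\bh=\bh^\circ-\widehat\bh$, so that $\norm{\bL(\bh)}_4\le4\varrho$. The optimality condition $\ip{\widehat\bg+\widetilde\bOmega\widehat\bh}{\bh}\ge0$ and~\eqref{eq:decomp} imply
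\begin{align*}
\bh^\top\widetilde\bOmega\bh&\le\ip{\bB+\bE_1+\bE_2+\bE_3}{\bL(\bh)}\\
&\le4\varrho\norm{\bB}_{4/3}+4\sqrt{N\tau}\textstyle\sum_j\norm{\calM\bE_j}_F .
\end{align*}
By~\eqref{eq:B43} and~\eqref{eq:Ej}, the expectation of $\norm{\bh}^2$ over this event is at most $C\lambda^4N\tau$. Since $\widehat\bw-\bw=\be-\bh$, Minkowski's inequality with~\eqref{eq:budget} and~\eqref{eq:leading} gives the factor $1+C\sqrt\lambda$ in~\eqref{eq:upper}.\qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

By convexity of the loss and projection, we may assume that $\widehat\bw$ is a function of the record with values in $\calU$. Let $\sigma_0^2=\ell/\sqrt n$, so that
\[
\sigma_0^2\le\epsilon,\qquad \sigma_0^{-2}\le\epsilon n,\qquad \sigma_0^2/\ell^2\le\epsilon .
\]
Let $\bar\pi=\calN(\bw^\star,\sigma_0^2\bI)$, and let $\pi$ be $\bar\pi$ conditioned on $\calU$. Under $\sP$, draw $\bw\sim\pi$, then the record, and then independent standard Gaussian vectors $\bz_0,\ldots,\bz_{n-1}$. Put
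\[
Y=(\bx_{0:n},\bz_{0:n-1}),\quad \be=\bw-\widehat\bw,\quad R=n\E_{\sP}\norm{\be}^2,
\]
and $\bV=\bV_\eta(\bw^\star)$. It suffices to bound $R$ from below, and we may assume $R\le\tr\bV\le Cm$.

\emph{Step 1: a comparison law.} Let $\mu_{\bw}$ be the stationary density and $\varphi$ the standard Gaussian density. Define $\sQ$ by the density
\begin{multline*}
e^{-U(\bw,Y)}=\bar\pi(\bw)\,\mu_{\bw^\star}(\bx_0)\\
\times\prod_{t=0}^{n-1}\varphi(\bz_t)\,p_\eta\big(\bx_{t+1}-\bA(\bw)\bx_t+\sqrt\eta\bz_t\big).
\end{multline*}
Integrating successively over $\bx_n,\ldots,\bx_0$ shows that this is a probability density. Under $\sP$, the argument of $p_\eta$ is $\bu_t=\br_{t+1}+\sqrt\eta\bz_t$, which has density $p_\eta$. Hence
\begin{align*}
\KL(\sP\|\sQ)&=\KL(\pi\|\bar\pi)+\E_\pi\KL(\mu_{\bw}\|\mu_{\bw^\star})\\
&\quad+n\big(\ent(p_\eta)-\ent(p_0)\big).
\end{align*}
By Chebyshev's inequality, the first term is at most $-m\log(1-\epsilon)$. For the second, write $\bx_0=\bg_0+\bc_0+\sum_{j\ge1}\bA(\bw)^j\br_{-j}$ and condition on everything except $\bg_0$. Joint convexity of relative entropy and~\eqref{eq:powers} bound this term by $C\E_\pi\norm{\bL(\bw-\bw^\star)}_F^2\le C\sigma_0^2\tr\bG$. By Lemma~\ref{lem:score}(iii), the third is at most $nN\eta/2\le\epsilon Nd/2$. Altogether,
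\begin{equation}
\KL(\sP\|\sQ)\le C\epsilon m .
\label{eq:KLsmall}
\end{equation}

\emph{Step 2: derivatives of $U$.} Under $\sP$,
\[
\nabla_{\bw}U=\sigma_0^{-2}(\bw-\bw^\star)-\sum_t\bXi(\bx_t)^\top\bs_\eta(\bu_t).
\]
Given $\bw$, the sum is a martingale with covariance $n\bV_\eta(\bw)^{-1}$. By Lemma~\ref{lem:info}, the second-moment matrix of $\nabla_{\bw}U$ is at most $(1+C\epsilon)n\bV^{-1}$. The Cauchy--Schwarz inequality gives
\begin{equation}
\E_{\sP}\ip{\nabla_{\bw}U}{\bV\be}\le\big((1+C\epsilon)R\tr\bV\big)^{1/2}.
\label{eq:first}
\end{equation}
By Lemma~\ref{lem:score}(i), at every point of $\R^m$,
\[
\nabla_{\bw}^2U\preceq\bH:=\sigma_0^{-2}\bI+\sum_t\bXi(\bx_t)^\top\bXi(\bx_t).
\]
Row $i$ of any $\bL(\bh)$ is supported on $\calV_i$. In the notation of Lemma~\ref{lem:sums}, it follows that $\bH\preceq n(C+X)\bG$, where $X=\sum_i\xi_i1_{\{\xi_i>1\}}$. Take $q=\log(Nn)$. For small $\epsilon_0$, Lemma~\ref{lem:sums}(i) gives $\norm{\xi_i}_{L^q}\le e^{-1}$, so $\E X\le Ne^{-q}=1/n$. Since $\bV\bG\bV\preceq C\bI$ and $\norm{\be}^2\le4m\ell^2\le4m$,
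\begin{equation}
\E_{\sP}[\be^\top\bV\bH\bV\be]\le C(R+m)\le Cm .
\label{eq:second}
\end{equation}

\emph{Step 3: dilation about the estimator.} Let $\theta>0$. For fixed $Y$, the map $\bw\mapsto\bw+\theta\bV(\bw-\widehat\bw)$ is an affine bijection. Therefore $\det(\bI+\theta\bV)e^{-U(\bw+\theta\bV\be,Y)}$ is also a probability density in $(\bw,Y)$. The relative entropy of $\sP$ with respect to it is nonnegative, which means that
\begin{multline*}
\log\det(\bI+\theta\bV)\le\KL(\sP\|\sQ)\\
+\E_{\sP}\big[U(\bw+\theta\bV\be,Y)-U(\bw,Y)\big].
\end{multline*}
The left-hand side is at least $\theta\tr\bV-C\theta^2m$. Taylor's formula and~\eqref{eq:KLsmall}--\eqref{eq:second} yield
\[
\tr\bV\le\big((1+C\epsilon)R\tr\bV\big)^{1/2}+Cm(\theta+\epsilon/\theta).
\]
Choose $\theta=\sqrt\epsilon$ and use $m\le C\tr\bV$.\qed

\section{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

In both parts, let $\eta=(d/(n\sqrt k))^{1/2}$. The matrices $\bJ_\nu$ are block diagonal along the groups, so we first work within one group.

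\emph{(a)} Here $d/n\ll\eta\ll k^{-1/2}$. For a unit vector $\ba$, let $f=\ba^\top\bs_0$ and
\[
F(\bc,\by)=-\frac2{1+\eta}f(\bc+\by)\,\ba^\top\by-f(\bc+\by)^2 .
\]
Expanding $\E(\ba^\top\bs_\eta(\bu_\eta)-f(\bu_\eta))^2\ge0$ and using~\eqref{eq:tweedie} gives $\ba^\top\bJ_\eta\ba\ge\E F$ when $\by\sim\calN(\bzero,(1+\eta)\bI)$. When instead $\by\sim\calN(\bzero,\bI)$, formula~\eqref{eq:tweedie} gives
\[
\E F=\frac{1-\eta}{1+\eta}\ba^\top\bJ_0\ba\ge\ba^\top\bJ_0\ba-2\eta,\qquad \norm{F}_{L^2}\le3\sqrt3 .
\]
The $\chi^2$ divergence of the first Gaussian law from the second is at most $(1-\eta^2)^{-k/2}-1\le2k\eta^2$, provided $k\eta^2\le1/2$. By the Cauchy--Schwarz inequality,
\[
\bJ_\eta\succeq\bJ_0-10\sqrt k\,\eta\bI .
\]
Since $\bJ_0\succeq K^{-2}\bI$, we obtain $\bV_\eta\preceq(1+o(1))\bV_0$. Now apply Corollary~\ref{cor:sandwich} with $\eta_-=0$ and $\eta_+=\eta$.

\emph{(b)} Here $k^{-1/2}\ll\eta\ll d/n$. In particular, $k\to\infty$ and $\eta\to0$.

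\emph{Step 1: a codebook.} Put $v=1+\eta/2$ and $M=\lceil(1+P/v)^{k/2}\rceil$. Then $M\ge e^{\gamma k}$ with $\gamma=\frac12\log(1+P/2)$. Draw $\bc^1,\ldots,\bc^M$ independently from $\calN(\bzero,P\bI_k)$, and let $\bc$ be uniform on these points. We show that, for large $k$, the following three properties hold together with positive probability.

First, let $\phi$ be the $\calN(\bzero,(P+v)\bI_k)$ density. Then
\begin{equation}
\KL(p_{\eta/2}\|\phi)\le4\sqrt k
\label{eq:cover}
\end{equation}
with probability at least $1/2$. This is the soft-covering argument~\cite{hanverdu,hayashi}. Let $\by=\bc^1+\sqrt v\bz$, and let $\iota$ be the logarithm of the ratio of the $\calN(\bc^1,v\bI)$ density to $\phi$ at $\by$:
\[
\iota=\frac k2\log\Big(1+\frac Pv\Big)+\frac{\norm{\by}^2}{2(P+v)}-\frac{\norm{\bz}^2}2 .
\]
Its mean is at most $\log M$ and its variance at most $k$. By symmetry and Jensen's inequality in $\bc^2,\ldots,\bc^M$, the expected relative entropy is at most
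\[
\E\log(1+e^\iota/M)\le\log2+\sqrt k\le2\sqrt k .
\]
Markov's inequality gives~\eqref{eq:cover}.

Second, the empirical mean of the codewords is within $1/k$ of $\bzero$, and their empirical second-moment matrix is within $1/k$ of $P\bI$ in operator norm. By Chebyshev's inequality, this fails with probability $O(k^4/M)$.

Third, fix an integer $q>\gamma^{-1}\log5$. For a unit vector $\ba$, the variables $X_j=\exp(\ip{\ba}{\bc^j}^2/(8qP))$ satisfy $\E X_j<3/2$ and $\E X_j^{2q}=\sqrt2$. By the Marcinkiewicz--Zygmund inequality, their average exceeds $2$ with probability $O(M^{-q})$. With probability tending to one, it is at most $2$ for all $\ba$ in a $1/2$-net of size at most $5^k$. The $\psi_2$ norm of $\ip{\ba}{\bc}$ is a seminorm in $\ba$, so it is then at most $2\sqrt{8qP}$ on the whole unit sphere.

Fix a codebook with these properties and subtract its mean, which changes neither entropies nor Fisher informations. Use independent copies on $N/k$ groups. The resulting residual is sub-Gaussian with a constant $K(P)$, and $\norm{\bSigma_r-(1+P)\bI}\to0$.

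\emph{Step 2: the drop in Fisher information.} Within one group, the entropy bound for mixtures, inequality~\eqref{eq:cover}, and the Gaussian maximum-entropy bound give, respectively,
\begin{align*}
\ent(p_0)&\le\tfrac k2\log\big(2\pi e(P+v)/v\big)+1,\\
\ent(p_{\eta/2})&\ge\tfrac k2\log\big(2\pi e(P+v)\big)-1-4\sqrt k,\\
\ent(p_\eta)&\le\tfrac k2\log\big(2\pi e(P+1+\eta)\big)+1 .
\end{align*}
By Lemma~\ref{lem:score}(iii),
\begin{align*}
\tfrac\eta4\tr\bJ_0&\ge\ent(p_{\eta/2})-\ent(p_0)\ge\tfrac k2\log(1+\tfrac\eta2)-6\sqrt k,\\
\tfrac\eta4\tr\bJ_\eta&\le\ent(p_\eta)-\ent(p_{\eta/2})\le\tfrac{k\eta}{4(1+P)}+6\sqrt k .
\end{align*}
Recall that $\sqrt k\ll k\eta$, $\bJ_0\preceq\bI$, and $\bJ_\eta\succeq(\bSigma_r+\eta\bI)^{-1}$. Summing over the groups, we obtain
\[
\norm{\bJ_0-\bI}_1=o(N),\qquad \norm{\bJ_\eta-(1+P)^{-1}\bI}_1=o(N).
\]

\emph{Step 3: the risk.} Let $T=\tr\bOmega[\bI,\bSigma(\bw^\star)]^{-1}$, which is of order $m\asymp Nd$. Lemma~\ref{lem:info}(i)--(ii) and the resolvent identity show that $\tr\bV_0=T+o(m)$, while $\tr\bV_\eta$ and $\tr\bV_{\rm GLS}$ both equal $(1+P)T+o(m)$. For $\eta_+=\sqrt{d/n}$, Lemma~\ref{lem:score}(iii) gives $\tr\bV_{\eta_+}\le(1+P+o(1))T$. Corollary~\ref{cor:sandwich} with $\eta_-=\eta$ proves~\eqref{eq:nogain}.\qed

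\end{document}
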